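\documentclass[a4paper,abstracton]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Characterizing Tractable Uncertainty Sets:\\ A Converse to the Bertsimas--Sim Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Budgeted uncertainty sets are widely used because their robust problems reduce to a few nominal problems. We show that, up to a logarithmic factor, every uncertainty set with such a reduction is described by a single budget. Call a set \emph{concave budgeted} if each cost is a concave function of the share of the budget spent on it. Let $\cU$ be any compact set of non-negative cost vectors for which some algorithm finds $\rho$-approximate robust solutions with $Q\ge2$ calls to a nominal solver. We prove that one concave budgeted set reproduces the worst-case cost of every binary solution within a factor $O(\rho\log Q)$. This bound is tight, and it fails if deviations must be linear. If $\cU$ consists of $N$ observations, we construct a set with factor $O(\rho\log N+\sqrt{\rho\log Q})$ in polynomial time, without knowing the algorithm. Under a non-uniform exponential time hypothesis, the characterization extends from oracle algorithms to all polynomial-time algorithms.
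\end{abstract}

\section{Introduction}

\subsection{Motivation}

A combinatorial optimization problem on items $[n]=\{1,\ldots,n\}$ is given by a non-empty family $\X$ of feasible subsets of $[n]$. For a cost vector $\pmb{c}$ we write $c(S)=\sum_{i\in S}c_i$, and we call $\min_{S\in\X}c(S)$ the nominal problem. If the costs are only known to lie in an uncertainty set $\cU\subseteq\R^n_+$, the robust (min-max) problem is
\[ \min_{S\in\X} f(S), \qquad\text{where } f(S)=\max_{\pmb{c}\in\cU} c(S). \]
We assume throughout that $\cU$ is compact and contains a non-zero vector.

Let $\Delta_\Gamma=\{\pmb{\delta}\in[0,1]^n:\sum_i\delta_i\le\Gamma\}$. A budgeted set consists of the vectors with $c_i=\underline{c}_i+d_i\delta_i$ for some $\pmb{\delta}\in\Delta_\Gamma$. Bertsimas and Sim \cite{BS03} proved that its robust problem reduces to $n+1$ nominal problems, whatever $\X$ is. For this reason, Fairbrother, Goerigk and Zeng \cite{FGZ26} recently proposed to replace observed data by a budgeted set, chosen to give an approximation guarantee that holds for all $\X$ at once.

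This proposal raises the question of how much is given up by committing to a budgeted model. The data might be far from every such model, but close to a tractable set of a kind that nobody has found yet. There might also be a good algorithm that uses no surrogate set at all. We show that, once deviations may be concave instead of linear, neither possibility can gain more than a logarithmic factor. This holds for each individual uncertainty set, and not only in the worst case over a class of sets.

\subsection{Literature}

The result of \cite{BS03} has been extended to many other uncertainty sets; see \cite{BK18} for a survey. Exact reductions to the nominal problem are known for a constant number of knapsack constraints \cite{Poss18}, of local budgets \cite{GL21}, or of mixed budgeted sets \cite{DGR18}. Approximate reductions are known for uncorrelated ellipsoids \cite{Nik10} and for several other polyhedral and ellipsoidal sets \cite{Elb19}. For symmetric norms of the item costs, a reduction with ratio $O(\log n)$ is given in \cite{CLRZ25}. Each of these results gives a sufficient condition for tractability.

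In the opposite direction, Buchheim \cite{Buch20} showed that no oracle-polynomial algorithm can handle general discrete, polytopal or ellipsoidal sets. This is the closest lower bound to ours. It rests on particular hard sets, and so does not tell us whether a given set is hard. We are not aware of an earlier structural description that covers all tractable sets.

For $N$ discrete scenarios, the average scenario gives an $N$-approximation \cite{ABV09}, and data-dependent guarantees can be found by linear programming \cite{GH19}. In \cite{FGZ26}, a budgeted set is rated by the product $\alpha\beta$ of the two scaling factors that make it and the data dominate each other. That paper shows that this guarantee is NP-hard to evaluate, optimizes it by column-and-constraint generation, and gives heuristics with guarantee $N$.

Our proofs use several ideas from other areas. Covering a family of sets by threshold inequalities goes back to \cite{CH77}. The sampling and minimax steps in Section~\ref{sec:converse} are modeled on Occam's razor \cite{BEHW87} and boosting \cite{Fre95}. The exchanges in Section~\ref{sec:exchange} are a quantitative form of the trades that characterize weighted voting games \cite{TZ99,GHS13}. Section~\ref{sec:data} uses randomized rounding \cite{RT87}. Section~\ref{sec:hardness} uses a random tree code with a decoding property like that of extractor codes \cite{TZ04}.

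\subsection{Our approach and contributions}

A \emph{concave budgeted set} has the form
\[ \cU'=\bigl\{\pmb{c}\in\R^n_+ : \exists\,\pmb{\delta}\in\Delta_\Gamma \text{ with } c_i\le\underline{c}_i+d_i(\delta_i)\ \forall i\in[n]\bigr\}, \]
where $\underline{\pmb{c}}\in\R^n_+$, and each $d_i:[0,1]\to\R_+$ is concave, non-decreasing and piecewise linear with $d_i(0)=0$. There is still only one budget, but attacking an item has diminishing returns. Let $\Theta$ consist of $0$ and all slopes of the functions $d_i$. We call $|\Theta|$ the \emph{size} of $\cU'$. Linear functions $d_i$ give the classic model, which has size at most $n+1$.

We write $f'$ for the worst-case cost under $\cU'$, and say that $\cU'$ has \emph{guarantee} $g$ for $\cU$ if
\[ f(S)\le f'(S)\le g\,f(S)\qquad\forall S\subseteq[n]. \]
For every $\X$, an optimal solution under $\cU'$ is then a $g$-approximation under $\cU$. A set with guarantee $\alpha\beta$ in the sense of \cite{FGZ26} has the same guarantee in our sense after scaling by $\beta$. Let $\kappa(\cU)$ be the infimum of the guarantees of concave budgeted sets of size at most $4n$.

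We compare these sets with the following class of methods. An \emph{oracle} for $\X$ maps each $\pmb{a}\in\R^n$ to some minimizer of $a(S)$ over $\X$. Let $\rho,Q\ge1$. A \emph{$(\rho,Q)$-algorithm for $\cU$} accesses $\X$ only through at most $Q$ oracle calls. For every $\X$ and every oracle for it, the algorithm must return, with probability at least $2/3$, some $Y\in\X$ with $f(Y)\le\rho\min_{S\in\X}f(S)$. It may be adaptive, randomized and tailored to $\cU$, and its computation time is not restricted. Our main result is the following.

\begin{theorem}\label{th:main}
Let $\cU$ be any uncertainty set.
\begin{enumerate}[label=(\roman*)]
\item For every $g>\kappa(\cU)$, there is a $(g,4n)$-algorithm for $\cU$.
\item If there is a $(\rho,Q)$-algorithm for $\cU$, then
\[ \kappa(\cU)\le 192\,\rho\,\lceil\log_2(2Q+2)\rceil. \]
\end{enumerate}
\end{theorem}

Part (i) is the argument of Bertsimas and Sim, and part (ii) is its converse. In particular, a family of uncertainty sets admits a polylogarithmic ratio with polynomially many nominal calls if and only if it is within a polylogarithmic factor of concave budgeted sets.

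In Section~\ref{sec:eval}, we show how to assemble a concave budgeted set from one linear estimate per cost level, and we determine $\kappa(\cU)$ up to a constant by a combinatorial formula. In Section~\ref{sec:converse}, we prove the converse and show that both the logarithm and the concavity are necessary. Section~\ref{sec:data} gives a polynomial-time construction from data. In Section~\ref{sec:hardness}, we replace the oracle model by a complexity assumption. Section~\ref{sec:conclusions} concludes the paper. We have not tried to optimize constants.

\section{Evaluating the distance to budgeted sets}
\label{sec:eval}

The function $f$ is monotone and subadditive. For $T\ge0$, we use the notation
\[ \overline{c}_i=f(\{i\}),\qquad I_T=\{i\in[n]:\overline{c}_i\le T\},\qquad \cG_T=\{S\subseteq[n]:f(S)\le T\}. \]
Every $S\in\cG_T$ is a subset of $I_T$. Choosing $\underline{\pmb{c}}=\overline{\pmb{c}}$ and $d_i=0$ shows that $\kappa(\cU)\le n$. We write $t^+=\max\{t,0\}$.

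\subsection{Solving the robust problem}

We first record that the dual enumeration of \cite{BS03,Poss18} applies to concave budgeted sets. For $\theta\ge0$, let
\[ p^\theta_i=\underline{c}_i+\max_{\delta\in[0,1]}\bigl(d_i(\delta)-\theta\delta\bigr). \]
These values are non-negative and non-increasing in $\theta$.

\begin{lemma}\label{lem:dual}
For all $S\subseteq[n]$, we have $f'(S)=\min_{\theta\in\Theta}\bigl(\Gamma\theta+p^\theta(S)\bigr)$.
\end{lemma}
\begin{proof}
The value $f'(S)$ is the optimum of a linear program. Dualizing its budget constraint gives $f'(S)=\min_{\theta\ge0}(\Gamma\theta+p^\theta(S))$. The function being minimized is piecewise linear with breakpoints in $\Theta$, and it is non-decreasing for $\theta\ge\max\Theta$. Hence it has a minimizer in $\Theta$.
\end{proof}

By exchanging the minima over $S\in\X$ and $\theta\in\Theta$, we solve the robust problem under $\cU'$ with $|\Theta|$ nominal problems. This proves Theorem~\ref{th:main}(i).

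\subsection{Combining cost levels}

Let $\lambda>0$. We call $\pmb{a}\in\R^n_+$ a \emph{$\lambda$-estimator at level $T$} if
\begin{align}
f(Y)&\le\lambda T+a(Y) && \forall Y\subseteq[n], \tag{E1}\label{e1}\\
a(S)&\le\lambda T && \forall S\in\cG_T. \tag{E2}\label{e2}
\end{align}
To obtain an estimator, it suffices to satisfy \eqref{e1} for $Y\subseteq I_T$. Indeed, resetting $a_i=\overline{c}_i$ for $i\notin I_T$ then gives \eqref{e1} for all $Y$ by subadditivity, and does not affect \eqref{e2}. At level $0$, the vector $\overline{\pmb{c}}$ is a $\lambda$-estimator for every $\lambda$.

Only few levels matter. Let $\cT$ consist of $0$ and all $T\in\{2^k:k\in\mathbb{Z}\}$ with $\overline{c}(I_T)>T/2$.

\begin{lemma}\label{lem:levels}
We have $|\cT|\le4n$, and for each $S\subseteq[n]$ there is $T\in\cT$ with $f(S)\le T\le2f(S)$.
\end{lemma}
\begin{proof}
Summing over all powers of two gives
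\[ \sum_T\frac{\overline{c}(I_T)}{T}=\sum_{i\in[n]}\ \sum_{T\ge\overline{c}_i}\frac{\overline{c}_i}{T}\le2n. \]
Each positive $T\in\cT$ contributes more than $1/2$, so there are fewer than $4n$ of them. If $f(S)=0$, take $T=0$. Otherwise, take the power of two with $T/2<f(S)\le T$. It lies in $\cT$, as $\overline{c}(I_T)\ge\overline{c}(S)\ge f(S)$.
\end{proof}

Estimators at different levels may be unrelated to each other. Nevertheless, they can be merged into one set with one budget, and the loss does not depend on the number of levels.

\begin{lemma}\label{lem:glue}
For each $T\in\cT$, let $\pmb{a}^T$ be a $\lambda$-estimator at level $T$. Then
\begin{equation}\label{eq:glue}
\Gamma=1,\qquad \underline{c}_i+d_i(\delta)=3\min_{T\in\cT}\bigl(a^T_i+\lambda T\delta\bigr)
\end{equation}
defines a concave budgeted set of size at most $4n$ with guarantee $12\lambda$.
\end{lemma}
\begin{proof}
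The functions in \eqref{eq:glue} are concave and non-decreasing, and $\Theta\subseteq\{3\lambda T:T\in\cT\}$. Given $S$, choose $T$ as in Lemma~\ref{lem:levels}. By \eqref{e2},
\[ f'(S)\le3\bigl(a^T(S)+\lambda T\bigr)\le6\lambda T\le12\lambda f(S). \]

It remains to show $f'(S)\ge f(S)$. Let $F=f(S)>0$, and choose $\pmb{c}\in\cU$ with $c(S)=F$. Applying \eqref{e1} to $Y=\{i:c_i>a^T_i\}$ gives
\[ \sum_{i\in[n]}(c_i-a^T_i)^+\le\lambda T\qquad\forall T\in\cT. \]
Call $T\in\cT$ \emph{low} if $\lambda T\le F/3$. Let $b_i$ be the minimum of $c_i$ and all $a^T_i$ with $T$ low. As the positive levels are distinct powers of two,
\[ F-b(S)\le\sum_{T\text{ low}}\ \sum_{i\in S}(c_i-a^T_i)^+\le\sum_{T\text{ low}}\lambda T\le\frac{2F}{3}. \]
Thus $b(S)\ge F/3$. We spend the budget $\delta_i=b_i/b(S)$ on each $i\in S$. If $T$ is low, then $a^T_i\ge b_i\ge F\delta_i/3$. If $T$ is not low, then $\lambda T\delta_i\ge F\delta_i/3$. Hence $\underline{c}_i+d_i(\delta_i)\ge F\delta_i$ for all $i\in S$, and summing gives $f'(S)\ge F$.
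\end{proof}

\subsection{Calculating $\kappa$ up to a constant}
\label{sec:exchange}

An \emph{exchange} consists of two lists of sets $S_1,\ldots,S_m$ and $Y_1,\ldots,Y_m$ such that no item occurs more often in the second list than in the first. We define
\[ \gamma(\cU)=\sup\frac{\frac1m\sum_{j\in[m]}f(Y_j)}{\max_{j\in[m]}f(S_j)}, \]
where the supremum is over all exchanges with a positive denominator. This value measures how expensive cheap solutions can become when their items are redistributed.

\begin{theorem}\label{th:exchange}
We have $\gamma(\cU)/2\le\kappa(\cU)\le12\gamma(\cU)$. The lower bound holds for the guarantee of concave budgeted sets of any size.
\end{theorem}
\begin{proof}
Let $\cU'$ have guarantee $g$, and consider an exchange with $T=\max_jf(S_j)$. Let $\theta_j$ attain the minimum in Lemma~\ref{lem:dual} for $S_j$, and let $\theta=\max_j\theta_j$. Then $\Gamma\theta\le gT$, and $p^\theta(S_j)\le p^{\theta_j}(S_j)\le gT$ for all $j$. The lower bound follows from
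\[ \sum_jf(Y_j)\le m\Gamma\theta+\sum_jp^\theta(Y_j)\le m\Gamma\theta+\sum_jp^\theta(S_j)\le2mgT. \]

For the upper bound, write $\gamma=\gamma(\cU)$. By Lemma~\ref{lem:glue}, it suffices to find a $\gamma$-estimator at each level $T>0$. If there is none, Farkas' lemma gives multipliers $r_S\ge0$ for $S\in\cG_T$ and $q_Y\ge0$ for $Y\subseteq[n]$ with
\[ \sum_{Y\ni i}q_Y\le\sum_{S\ni i}r_S\quad\forall i\in[n],\qquad \sum_Yq_Yf(Y)>\gamma T\Bigl(\sum_Sr_S+\sum_Yq_Y\Bigr). \]
The first conditions define a rational cone and the last one is strict, so the multipliers can be taken to be integers. List each $S$ exactly $r_S$ times and each $Y$ exactly $q_Y$ times. Pad both lists with empty sets to length $\sum_Sr_S+\sum_Yq_Y$. Some listed $Y$ has positive cost, so some listed $S$ does too. We obtain an exchange with ratio larger than $\gamma$, which is a contradiction.
\end{proof}

\section{Converting algorithms into budgeted sets}
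\label{sec:converse}

We now prove Theorem~\ref{th:main}(ii). The calls of an algorithm yield many linear inequalities, each of which may recognize only a small fraction of the cheap solutions. Our aim is to replace them by a single estimator per level.

\subsection{Safe vectors}

We say that $\pmb{w}\in[0,1]^n$ \emph{accepts} a set $S$ if $w(S)<1$. For $R>0$, we call $\pmb{w}$ \emph{$R$-safe} if every set $Y$ that it accepts has $f(Y)\le R$.

\begin{lemma}\label{lem:affine}
If $\pmb{w}$ is $R$-safe, then $f(Y)\le R+2R\,w(Y)$ for all $Y\subseteq I_R$.
\end{lemma}
\begin{proof}
Choose $\pmb{c}\in\cU$ with $c(Y)=f(Y)$. Collect the items of $Y$ into groups one by one, closing a group as soon as its cost under $\pmb{c}$ exceeds $R$. A closed group costs at most $2R$. It is not accepted, so there are at most $w(Y)$ closed groups. The remaining items cost at most $R$.
\end{proof}

The next lemma is an adversary argument. It is the only place where we look inside a $(\rho,Q)$-algorithm.

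\begin{lemma}\label{lem:adversary}
Suppose that there is a $(\rho,Q)$-algorithm for $\cU$. Let $R>0$, and let $S$ be a random subset of $[n]$. Then some $R$-safe vector accepts $S$ with probability at least
\[ \frac{2}{3(Q+1)}\Pr[\rho f(S)\le R]. \]
\end{lemma}
\begin{proof}
Let $\cB=\{Y:f(Y)>R\}$. If $\cB$ is empty, we take $\pmb{w}=\pmb{0}$. Otherwise, fix an oracle for $\cB$, fix the random choices of the algorithm, and run it on $\X=\cB$. Let $Y_0$ be its output. We form a list of at most $Q+1$ vectors.
\begin{itemize}
\item For each query $\pmb{a}$, let $b=\min_{Y\in\cB}a^+(Y)$, where $\pmb{a}^+$ is the componentwise positive part. If $b>0$, we list the vector with $w_i=\min\{1,a_i^+/b\}$. It accepts no member of $\cB$, and it accepts every set $S$ with $a^+(S)<b$.
\item If $Y_0\notin\cB$, we list the indicator vector of $[n]\setminus Y_0$. It accepts exactly the subsets of $Y_0$.
\end{itemize}
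All listed vectors are $R$-safe.

Now fix a set $S$ with $\rho f(S)\le R$, and let $\X_S=\cB\cup\{Y:Y\supseteq S\}$. Use an oracle for $\X_S$ that copies the oracle for $\cB$ whenever that answer is optimal. Suppose that no listed vector accepts $S$. Then $a^+(S)\ge b$ for every query. Both $\cB$ and $\X_S$ are closed under supersets, so an optimal solution over either contains all items of negative cost. The two optimal values therefore agree for every query.

Hence the run on $\X_S$ with the same random choices also returns $Y_0$. If $Y_0\in\cB$, then $f(Y_0)>\rho f(S)$. If $Y_0\notin\cB$, then $S\not\subseteq Y_0$, so $Y_0\notin\X_S$. In both cases the algorithm fails.

It follows that each such $S$ is accepted by some listed vector with probability at least $2/3$ over the random choices. By averaging, some fixed list accepts the random set $S$ with probability at least $\frac23\Pr[\rho f(S)\le R]$. We take the best vector in this list.
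\end{proof}

Next we combine safe vectors. An average would not do, as a vector may be very large on the sets that it does not accept. We use a componentwise quantile instead.

\begin{lemma}\label{lem:aggregate}
Let $R>0$, and let $\cG$ be a non-empty family of subsets of $[n]$. Suppose that for every distribution $\mu$ on $\cG$, some $R$-safe vector accepts $S\sim\mu$ with probability at least $1/2$. Then there is $\pmb{a}\in\R^n_+$ with
\[ a(S)\le16R\quad\forall S\in\cG,\qquad f(Y)\le4R+a(Y)\quad\forall Y\subseteq I_R. \]
\end{lemma}
\begin{proof}
Safe vectors have only finitely many acceptance patterns on $\cG$. By the minimax theorem, there is a random $R$-safe vector $\pmb{w}$ with finite support that accepts each fixed $S\in\cG$ with probability at least $1/2$. Let $u_i$ be the smallest value with $\Pr[w_i\le u_i]\ge1/4$. Then $\Pr[w_i<u_i]<1/4$.

Let $S\in\cG$, and let $A$ be the event that $\pmb{w}$ accepts $S$. As $\Pr[A]\ge1/2$,
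\[ \Pr[A]\ge\E[w(S)\mathbf{1}_A]\ge\sum_{i\in S}u_i\bigl(\Pr[A]-\tfrac14\bigr)\ge\tfrac12\Pr[A]\,u(S). \]
Thus $u(S)\le2$.

We claim that $\pmb{u}$ is $4R$-safe. Let $u(Y)<1$, and consider the random set $Z=\{i\in Y:w_i\le u_i\}$. We always have $w(Z)\le u(Y)<1$, and so $f(Z)\le R$. Each item of $Y$ lies in $Z$ with probability at least $1/4$. For every $\pmb{c}\in\cU$, this gives $c(Y)/4\le\E[c(Z)]\le R$, which proves the claim.

By Lemma~\ref{lem:affine}, the vector $\pmb{a}=8R\,\pmb{u}$ has both properties.
\end{proof}

\subsection{Proof of the converse}

Lemma~\ref{lem:adversary} gives an acceptance probability of order $1/Q$, while Lemma~\ref{lem:aggregate} needs $1/2$. To close this gap, we apply the algorithm at a higher cost level than the one we wish to estimate.

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Let $L=\lceil\log_2(2Q+2)\rceil$. Fix $T>0$, and set $R=\rho LT$. Let $\mu$ be any distribution on $\cG_T$, and let $S$ be the union of $L$ independent samples from $\mu$. By subadditivity, we always have $\rho f(S)\le R$. By Lemma~\ref{lem:adversary}, some $R$-safe vector $\pmb{w}$ accepts $S$ with probability at least $2/(3Q+3)\ge2^{-L}$.

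If $\pmb{w}$ accepts the union, then it accepts each of the $L$ samples. The probability $\pi$ that it accepts a single sample therefore satisfies $\pi^L\ge2^{-L}$, that is, $\pi\ge1/2$.

Lemma~\ref{lem:aggregate} now applies to $\cG_T$. As $I_T\subseteq I_R$, it yields a $16\rho L$-estimator at level $T$. Lemma~\ref{lem:glue} combines these estimators into a set with guarantee $192\rho L$.
\end{proof}

Together with Theorem~\ref{th:exchange}, this shows that the best ratio achievable for $\cU$ with $Q\ge4n$ calls lies between $\Omega(\gamma(\cU)/\log Q)$ and $12\gamma(\cU)$. A lower bound against all oracle algorithms can thus be proved by writing down one exchange.

\subsection{Tightness}

The dependence on both $\rho$ and $Q$ is best possible.

\begin{theorem}\label{th:tight}
For all integers $\rho,q\ge1$, there is an uncertainty set with a $(\rho,2^q)$-algorithm for which no concave budgeted set has a guarantee below $\rho q/2$.
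\end{theorem}
\begin{proof}
Let $m=\rho q$, and arrange $m^2$ items in a square grid. Let $\cU$ contain all non-negative vectors whose sum in each row is at most $1$. Then $f(S)$ is the number of rows that $S$ meets. Exchanging the $m$ rows for the $m$ columns shows that $\gamma(\cU)\ge m$. The bound on the guarantee follows from Theorem~\ref{th:exchange}.

For the algorithm, split the rows into $q$ groups of $\rho$ rows. For each set $J$ of groups, call the oracle with cost $0$ on the items in these groups and cost $1$ elsewhere. Return the answer with the smallest value of $f$. If $J$ is the set of groups met by an optimal solution $S^*$, then the answer stays within these groups. It therefore meets at most $\rho|J|\le\rho f(S^*)$ rows.
\end{proof}

Take $\rho=1$ and $q\ge4$, and add items that always cost zero until $n=2^q$. The robust problem is then solved exactly with $n$ calls, while $\kappa(\cU)\ge\frac12\log_2n$.

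We also cannot restrict ourselves to linear deviations.

\begin{theorem}\label{th:linear}
Let $n=m^6$ with $m$ even, and let $\cU=\{\pmb{c}\in\R^n_+:\|\pmb{c}\|_2\le1\}$. There is a $(1,1)$-algorithm for $\cU$, but every guarantee of a classic budgeted set exceeds $n^{1/6}/4$.
\end{theorem}
\begin{proof}
We have $f(S)=\sqrt{|S|}$, so one call with unit costs is enough.

Suppose that $(\underline{\pmb{c}},\pmb{d},\Gamma)$ has guarantee $m/4$. We may assume $\Gamma\ge1$, as otherwise we can replace $(\pmb{d},\Gamma)$ by $(\Gamma\pmb{d},1)$. Since $\underline{c}([n])\le m^4/4$, there are $n/2$ items with $\underline{c}_i\le1/(2m^2)$. They have $d_i\ge1/2$, because $\underline{c}_i+d_i\ge f(\{i\})=1$. Split them into halves $I^-$ and $I^+$ such that, for some $\theta\ge1/2$, we have $d_i\le\theta$ on $I^-$ and $d_i\ge\theta$ on $I^+$.

A set of $s=\min\{\lfloor\Gamma\rfloor,n/4\}$ items from $I^+$ shows that $\theta s\le m\sqrt{s}/4$, that is, $\theta^2s\le m^2/16$. Hence $s\le m^2/4<n/4$. It follows that $s=\lfloor\Gamma\rfloor$ and $\theta\Gamma\le2\theta s\le m^2/4$. A set $S$ of $m^4$ items from $I^-$ now has $f'(S)\le m^2/2+m^2/4<f(S)$, which is a contradiction.
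\end{proof}

\section{Constructing budgeted sets from data}
\label{sec:data}

The proof of the converse does not give an efficient construction. We now give one for the setting of \cite{FGZ26}, where $\cU=\{\pmb{c}^1,\ldots,\pmb{c}^N\}$ is a list of rational observations. At each level $T>0$, we look for an estimator among the non-negative combinations of the observations:
\begin{align*}
\min\ & \lambda \tag{Level-$T$}\label{lp}\\
\text{s.t. } & a_i=\sum_{j\in[N]}y_jc^j_i && \forall i\in I_T\\
& \sum_{i\in I_T}(c^j_i-a_i)^+\le\lambda T && \forall j\in[N]\\
& \sum_{j\in[N]}y_j\le\lambda,\quad \pmb{y}\ge\pmb{0}.
\end{align*}
With one auxiliary variable for each positive part, this is a linear program. The second group of constraints gives \eqref{e1} for $Y\subseteq I_T$. For $S\in\cG_T$, we have $a(S)=\sum_jy_jc^j(S)\le\lambda T$, which is \eqref{e2}. Algorithm~\ref{alg} states the resulting method.

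\begin{algorithm}[htb]
\caption{Level construction}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Observations $\pmb{c}^1,\ldots,\pmb{c}^N$.
\STATE Set $\pmb{a}^0=\overline{\pmb{c}}$.
\FOR{each $T\in\cT\setminus\{0\}$}
\STATE Solve \eqref{lp} to find $\lambda_T$ and $a^T_i$ for $i\in I_T$.
\STATE Set $a^T_i=\overline{c}_i$ for $i\notin I_T$.
\ENDFOR
\STATE Set $\lambda=\max_T\lambda_T$.
\RETURN The set $\cU'$ defined by \eqref{eq:glue}, and its guarantee $12\lambda$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:data}
Algorithm~\ref{alg} runs in polynomial time and returns a concave budgeted set of size at most $4n$. Whenever there is a $(\rho,Q)$-algorithm for $\cU$, the returned guarantee is at most
\[ 216\max\Bigl\{\rho\ln(3N),\ \sqrt{\rho\ln(3Q+3)}\Bigr\}. \]
\end{theorem}
\begin{proof}
Each positive $T\in\cT$ lies in $[\overline{c}_i,2n\overline{c}_i]$ for some $i$, so $\cT$ can be enumerated in polynomial time. The returned guarantee is valid by Lemma~\ref{lem:glue}. Let
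\[ L=\max\Bigl\{\ln(3N),\ \sqrt{\ln(3Q+3)/\rho}\Bigr\}>1. \]
We fix a positive $T\in\cT$ and show that $\lambda_T\le18\rho L$. Let $R=3\rho LT$. Restricting vectors to $I_T$, define
\[ \psi(\pmb{a})=\max_{j\in[N]}\sum_{i\in I_T}(c^j_i-a_i)^+,\qquad P=\bigl\{\pmb{x}\in[0,1]^{I_T}:(\pmb{c}^j)^\top\pmb{x}\le T\ \forall j\in[N]\bigr\}. \]
We claim that for every $\pmb{x}\in P$ there is $\pmb{a}\in[0,T]^{I_T}$ with
\begin{equation}\label{eq:claim}
\psi(\pmb{a})+\pmb{a}^\top\pmb{x}\le18\rho LT.
\end{equation}

Let $S$ contain each $i\in I_T$ independently with probability $\min\{1,Lx_i\}$. Since $e^t\le1+2t$ on $[0,1]$, we have $\E[e^{c^j(S)/T}]\le e^{2L}$. By Markov's inequality, $\Pr[c^j(S)>3LT]\le e^{-L}\le1/(3N)$ for each $j$. Thus $\rho f(S)\le R$ with probability at least $2/3$. By Lemma~\ref{lem:adversary}, some $R$-safe vector $\pmb{w}$ accepts $S$ with probability at least $1/(3Q+3)$.

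Let $H=\{i\in I_T:Lx_i>1\}$. Set $a_i=0$ for $i\in H$, and $a_i=\min\{T,2Rw_i\}$ for $i\in I_T\setminus H$.

To bound $\psi(\pmb{a})$, fix $j$ and let $Y=\{i\in I_T\setminus H:c^j_i>a_i\}$. On $Y$ we have $a_i<T$, and so $a_i=2Rw_i$. Lemma~\ref{lem:affine} gives $c^j(Y)-a(Y)\le R$. Moreover, $c^j(H)\le L(\pmb{c}^j)^\top\pmb{x}\le LT$. Hence $\psi(\pmb{a})\le R+LT\le4\rho LT$.

To bound $\pmb{a}^\top\pmb{x}$, note that $\E[a(S)]=L\pmb{a}^\top\pmb{x}$, and that $a(S)<2R$ whenever $\pmb{w}$ accepts $S$. Since $e^{-t}\le1-t/2$ on $[0,1]$,
\[ \frac{1}{3Q+3}\le e^{2R/T}\,\E\bigl[e^{-a(S)/T}\bigr]\le\exp\Bigl(6\rho L-\frac{L\,\pmb{a}^\top\pmb{x}}{2T}\Bigr). \]
Therefore $\pmb{a}^\top\pmb{x}/T\le12\rho+2\ln(3Q+3)/L\le14\rho L$. This proves the claim.

The left-hand side of \eqref{eq:claim} is continuous, convex in $\pmb{a}$ and affine in $\pmb{x}$. By the minimax theorem, a single vector $\pmb{a}$ satisfies \eqref{eq:claim} for all $\pmb{x}\in P$. Linear programming duality gives $\pmb{y},\pmb{r}\ge\pmb{0}$ with
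\[ \pmb{a}\le\sum_jy_j\pmb{c}^j+\pmb{r},\qquad T\sum_jy_j+\sum_ir_i=\max_{\pmb{x}\in P}\pmb{a}^\top\pmb{x}. \]
The vector $\hat{\pmb{a}}=\sum_jy_j\pmb{c}^j$ satisfies $\psi(\hat{\pmb{a}})\le\psi(\pmb{a})+\sum_ir_i$. Hence $\psi(\hat{\pmb{a}})+T\sum_jy_j\le18\rho LT$, so $(\hat{\pmb{a}},\pmb{y})$ is feasible for \eqref{lp} with $\lambda=18\rho L$.
\end{proof}

On every data set, no method with polynomially many nominal calls can therefore improve on Algorithm~\ref{alg} by more than a factor $O(\log N+\sqrt{\log n})$. One such method is to use the classic budgeted set with the smallest value of $\alpha\beta$.

\section{Hardness without oracles}
\label{sec:hardness}

An algorithm might try to avoid Theorem~\ref{th:main} by inspecting the nominal instance. We now show that there is one polynomially solvable nominal problem for which this does not help, whatever the uncertainty set is. The idea is to hide the satisfying assignments of a formula among the cheap solutions. We encode them so that any given cost vector favors only a few assignments, which a nominal solver can list and check.

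\subsection{The nominal problem}

An instance of problem $\Pi$ consists of the following data:
\begin{enumerate}[label=(\alph*)]
\item vectors $\pmb{z}^1,\ldots,\pmb{z}^q\in\{0,\ldots,n\}^n$ and an integer $K$, which define the family
\[ \cB=\{Y\subseteq[n]:z^j(Y)\ge K\text{ for some }j\in[q]\}; \]
\item a list of sets $S_1,\ldots,S_M\subseteq[n]$;
\item a circuit that assigns a label $h(v)\in[M]^5$ to each binary string $v$ of length at most $k$;
\item a 3-CNF formula $\varphi$ with $k$ variables.
\end{enumerate}
The prefixes of a string include the empty string and the string itself. For $v\in\{0,1\}^k$, let $S(v)$ be the union of all $S_m$ such that $m$ occurs in the label of a prefix of $v$. This is a union of at most $5(k+1)$ sets. The feasible family is
\[ \X_\varphi=\cB\cup\{Y:Y\supseteq S(v)\text{ for some satisfying assignment }v\text{ of }\varphi\}. \]
We say that a string \emph{survives} $G\subseteq[M]$ if the labels of all its prefixes lie in $G^5$. Instances must have the following two properties.
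\begin{enumerate}[label=(P\arabic*)]
\item The family $\cB$ is non-empty, and for each $\pmb{a}\in\R^n_+$, the set
\[ G(\pmb{a})=\bigl\{m\in[M]:a(S_m)<\min_{Y\in\cB}a(Y)\bigr\} \]
has at most $5M/8$ elements.
\item For each $G\subseteq[M]$ with $|G|\le5M/8$, at most $M$ strings survive $G$.
\end{enumerate}
These properties are a promise on the input, and a solver does not have to verify them. They do not involve $\varphi$.

\begin{lemma}\label{lem:nominal}
Problem $\Pi$ can be solved in polynomial time for all rational cost vectors.
\end{lemma}
\begin{proof}
As $\X_\varphi$ is closed under supersets, we can replace negative costs by zero and add these items at the end. So let $\pmb{a}\ge\pmb{0}$. Minimizing over $\cB$ amounts to $q$ covering knapsack problems with integer sizes at most $n$, which we solve by dynamic programming. This gives $b=\min_{Y\in\cB}a(Y)$ and $G(\pmb{a})$.

If $a(S(v))<b$, then each set in the union $S(v)$ costs less than $b$, so $v$ survives $G(\pmb{a})$. By (P1) and (P2), at most $M$ strings survive. They are closed under prefixes, so a search from the empty string finds them all with $O(M)$ evaluations of $h$. We test each survivor of length $k$ against $\varphi$. We return the cheapest among the sets $S(v)$ that pass and the optimum over $\cB$.
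\end{proof}

\subsection{The reduction}

\begin{theorem}\label{th:reduction}
Let $\cU\subseteq\R^n_+$, $\rho\ge1$ and an integer $k\ge1$ satisfy $\kappa(\cU)>960(k+1)\rho$. Then there are data (a)--(c), of size bounded by a fixed polynomial in $n$ and $k$, that satisfy (P1), (P2) and the following. If $\varphi$ is any 3-CNF formula with $k$ variables, and $Y$ is a $\rho$-approximate solution of $\min_{S\in\X_\varphi}f(S)$, then $\varphi$ is satisfiable if and only if $Y\notin\cB$.
\end{theorem}
\begin{proof}
Let $\lambda=80(k+1)\rho$. By Lemma~\ref{lem:glue}, there is a level $T>0$ without a $\lambda$-estimator. Set $R=\lambda T/16=5(k+1)\rho T$.

\emph{Choice of (a).} The constraints \eqref{e2} and the constraints \eqref{e1} for $Y\subseteq I_T$ define finitely many convex subsets of $\R^n_+$ with empty intersection. By Helly's theorem, at most $n+1$ of them already have empty intersection. Let these belong to a family $\cG\subseteq\cG_T$ and to sets $Y_1,\ldots,Y_q\subseteq I_T$. Both types occur, since $\pmb{0}$ satisfies \eqref{e2} and $\overline{\pmb{c}}$ satisfies \eqref{e1}.

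Choose $\pmb{c}^j\in\cU$ with $c^j(Y_j)=f(Y_j)$. Set $z^j_i=\lfloor nc^j_i/T\rfloor$ for $i\in Y_j$, and $z^j_i=0$ otherwise. Let $\tilde f$ be the worst-case cost under $\tilde{\cU}=\{(T/n)\pmb{z}^j:j\in[q]\}$. Then
\[ \tilde f\le f,\qquad \tilde f(Y_j)\ge f(Y_j)-T\quad\forall j\in[q],\qquad \tilde f(\{i\})\le T\le R\quad\forall i\in[n]. \]
With $K=\lfloor nR/T\rfloor+1$, we have $\cB=\{Y:\tilde f(Y)>R\}$.

\emph{Choice of (b).} Suppose that the hypothesis of Lemma~\ref{lem:aggregate} holds for $\tilde{\cU}$, $\cG$ and $R$. We then obtain $\pmb{a}\ge\pmb{0}$ with $a(S)\le16R=\lambda T$ for all $S\in\cG$, and
\[ f(Y_j)\le T+4R+a(Y_j)\le\lambda T+a(Y_j)\qquad\forall j\in[q]. \]
This contradicts the choice of the constraints. Hence there is a distribution $\mu$ on $\cG$ such that every vector that is $R$-safe for $\tilde{\cU}$ accepts $S\sim\mu$ with probability less than $1/2$. In particular, $\pmb{0}$ is not safe. Thus $\cB\neq\emptyset$, and so $K\le n^2$.

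Let $M$ be the smallest power of two with $M\ge8(n+1)$. Choose $S_1,\ldots,S_M\in\cG$ so that each $S$ occurs at most $\lceil M\mu(S)\rceil$ times. To check (P1), let $\pmb{a}\ge\pmb{0}$ and $b=\min_{Y\in\cB}a(Y)$. If $b=0$, then $G(\pmb{a})$ is empty. Otherwise, $w_i=\min\{1,a_i/b\}$ defines a vector that is $R$-safe for $\tilde{\cU}$ and accepts $S_m$ for all $m\in G(\pmb{a})$. Therefore $|G(\pmb{a})|\le M/2+|\cG|\le5M/8$.

\emph{Choice of (c).} Let $s=\max\{k+1,5\log_2M\}$. Identify the strings of length at most $k$ with distinct elements of the field of order $2^s$, by prepending a one and padding with leading zeros. Pick a uniformly random polynomial of degree at most $M$ over this field. Let $h(v)$ be given by the first $5\log_2M$ bits of its value at $v$. Then $h$ has a circuit of polynomial size, and the labels of any $M+1$ distinct strings are independent and uniform.

If (P2) fails for $G$, then some prefix-closed set of exactly $M+1$ strings has all its labels in $G^5$. Such sets are binary trees with $M+1$ nodes, so there are at most $4^{M+1}$ of them. Since $(5/8)^5<1/8$, a union bound over the sets $G$ and the trees shows that (P2) fails with probability at most
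\[ 2^M\cdot4^{M+1}\cdot8^{-(M+1)}=\tfrac12. \]
We fix a labeling that satisfies (P2).

\emph{The gap.} If $\varphi$ is not satisfiable, then $\X_\varphi=\cB$. If $v$ satisfies $\varphi$, then $S(v)$ is feasible and $f(S(v))\le5(k+1)T$. A $\rho$-approximate solution $Y$ then has $\tilde f(Y)\le f(Y)\le R$, so $Y\notin\cB$.
\end{proof}

We use the following non-uniform version of the exponential time hypothesis \cite{IP01}.
\begin{quote}
(H) There is $\varepsilon>0$ such that, for all sufficiently large $k$, every circuit that decides the satisfiability of 3-CNF formulas with $k$ variables has size at least $2^{\varepsilon k}$.
\end{quote}

\begin{corollary}\label{cor:eth}
Let $\cU_n\subseteq\R^n_+$, $n\ge2$, be any sequence of uncertainty sets. Suppose that the robust version of $\Pi$ under $\cU_n$ can be approximated within $\rho(n)$ in polynomial time, possibly with advice of polynomial length about $\cU_n$. If (H) holds, then
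\[ \kappa(\cU_n)=O(\rho(n)\log n). \]
\end{corollary}
\begin{proof}
We may assume $\kappa(\cU_n)>1920\rho(n)$. Let $k$ be the largest integer with $960(k+1)\rho(n)<\kappa(\cU_n)$. Then $1\le k\le n$, as $\kappa(\cU_n)\le n$. We hard-wire the advice and the data of Theorem~\ref{th:reduction}, run the approximation algorithm, and test whether its output lies in $\cB$. This gives a circuit of size $n^{O(1)}$ that decides satisfiability for $k$ variables. By (H), $k=O(\log n)$. The claim follows from $\kappa(\cU_n)\le960(k+2)\rho(n)$.
\end{proof}

The same proof gives a weaker conclusion from a weaker assumption. If such an algorithm exists, and $\kappa(\cU_n)\ge n^\varepsilon\rho(n)$ for some $\varepsilon>0$ and all large $n$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.

\section{Conclusions}
\label{sec:conclusions}

Many uncertainty sets are known to preserve the tractability of the nominal problem. We have shown that all sets with this property are within a logarithmic factor of one model, in which a single budget is spent with diminishing returns. The factor cannot be improved. The result is unconditional for oracle algorithms, and it holds for all polynomial-time algorithms under hypothesis (H). For discrete data, a suitable set is found with fewer than $4n$ linear programs. This supports the approach of \cite{FGZ26}, provided that deviations are allowed to be concave.

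Our results concern binary problems, and guarantees that hold for all feasible families. Problem $\Pi$ is artificial, and a specific problem such as shortest path may allow much better ratios. It would be interesting to find a natural problem that can take the place of $\Pi$, and to extend the construction of Section~\ref{sec:data} to sets given by inequalities. We have not addressed the question from \cite{FGZ26} of where the exact minimization of $\alpha\beta$ lies in the polynomial hierarchy.

\begin{thebibliography}{99}

\bibitem{ABV09} H.~Aissi, C.~Bazgan, and D.~Vanderpooten. Min--max and min--max regret versions of combinatorial optimization problems: A survey. \emph{European Journal of Operational Research} 197, 2009.

\bibitem{BS03} D.~Bertsimas and M.~Sim. Robust discrete optimization and network flows. \emph{Mathematical Programming} 98, 2003.

\bibitem{BEHW87} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Occam's razor. \emph{Information Processing Letters} 24, 1987.

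\bibitem{Buch20} C.~Buchheim. A note on the nonexistence of oracle-polynomial algorithms for robust combinatorial optimization. \emph{Discrete Applied Mathematics} 285, 2020.

\bibitem{BK18} C.~Buchheim and J.~Kurtz. Robust combinatorial optimization under convex and discrete cost uncertainty. \emph{EURO Journal on Computational Optimization} 6, 2018.

\bibitem{CLRZ25} K.~Chen, J.~Li, Y.~Rabani, and Y.~Zhang. New results on a general class of minimum norm optimization problems. arXiv:2504.13489, 2025.

\bibitem{CH77} V.~Chv\'atal and P.~L. Hammer. Aggregation of inequalities in integer programming. \emph{Annals of Discrete Mathematics} 1, 1977.

\bibitem{DGR18} T.~Dokka, M.~Goerigk, and R.~Roy. Mixed uncertainty sets for robust combinatorial optimization. arXiv:1812.04895, 2018.

\bibitem{Elb19} K.~Elbassioni. Some black-box reductions for objective-robust discrete optimization problems based on their LP-relaxations. arXiv:1907.06786, 2019.

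\bibitem{FGZ26} J.~Fairbrother, M.~Goerigk, and Q.~Zeng. Constructing data-driven budgeted uncertainty sets for robust optimization. arXiv:2610.37537, 2026.

\bibitem{Fre95} Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Information and Computation} 121, 1995.

\bibitem{GH19} M.~Goerigk and M.~Hughes. Representative scenario construction and preprocessing for robust combinatorial optimization problems. \emph{Optimization Letters} 13, 2019.

\bibitem{GL21} M.~Goerigk and S.~Lendl. Robust combinatorial optimization with locally budgeted uncertainty. \emph{Open Journal of Mathematical Optimization} 2, 2021.

\bibitem{GHS13} T.~Gvozdeva, L.~A. Hemaspaandra, and A.~Slinko. Three hierarchies of simple games parameterized by ``resource'' parameters. \emph{International Journal of Game Theory} 42, 2013.

\bibitem{IP01} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences} 62, 2001.

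\bibitem{Nik10} E.~Nikolova. Approximation algorithms for reliable stochastic combinatorial optimization. In \emph{Proceedings of APPROX}, 2010.

\bibitem{Poss18} M.~Poss. Robust combinatorial optimization with knapsack uncertainty. \emph{Discrete Optimization} 27, 2018.

\bibitem{RT87} P.~Raghavan and C.~D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica} 7, 1987.

\bibitem{TZ04} A.~Ta-Shma and D.~Zuckerman. Extractor codes. \emph{IEEE Transactions on Information Theory} 50, 2004.

\bibitem{TZ99} A.~D. Taylor and W.~S. Zwicker. \emph{Simple Games: Desirability Relations, Trading, Pseudoweightings}. Princeton University Press, 1999.

\end{thebibliography}

\end{document}
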